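# Disorder-Induced Instability of Distributed Integral Control with Load Sharing on Lattices of Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether distributed integral control can remain stable in large networks whose coupling gains are only approximately known. The plant is a second-order consensus network on a $d$-dimensional toric lattice, where the two ends of a link may have slightly different gains. We consider every fixed, linear, spatially invariant controller of finite order and range that stabilizes the nominal network, removes stationary velocity errors and shares constant loads equally. For $d\ge2$, we show that each such controller is destabilized by arbitrarily small gain errors once the network is large enough.

For controllers that are built from the lattice Laplacian and have no unstable open-loop poles, including distributed averaging PI control, the errors need not be adversarial. Independent, identically distributed errors with a bounded positive density on an arbitrarily short interval $[-\delta,\delta]$ produce an unstable eigenvalue with probability tending to one.

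On a ring of $N$ nodes, a controller that measures only velocities, has no unstable open-loop poles and tolerates errors of a fixed size has noise-induced variance of order at least $N^3$ globally and $N$ locally. Given sufficient damping, centralized integral control tolerates the same errors at every network size.

## 1. Introduction

A basic question in the control of networked systems is which tasks of a central controller can be taken over by local ones. Integral control with load sharing is a prominent example. In an electric power system, it restores the nominal frequency and divides the required effort among the generators. In a vehicle formation, it holds the cruising velocity against constant forces. A central integrator does both by broadcasting one signal. Distributed averaging proportional-integral (DAPI) control [4, 5] reaches the same steady state with local integrators that exchange states with their neighbors.

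How well this substitution works in large networks has been studied through the coherence measures of [2]. With exact velocity measurements, DAPI control keeps the nodal variance bounded in every lattice dimension [3]. Tegling and Sandberg [1], building on [6], showed that measurement noise reverses this picture. The variance then scales worse than under static feedback in dimensions up to four. They concluded that large, sparse networks call for centralized integral control.

That analysis concerns controllers with one state per node, and it leaves DAPI control fully scalable for $d\ge5$. It also assumes identical coupling gains, although a simulation in [1] with random gains suggested that this assumption is harmless. This paper asks whether there is an obstruction that no choice of local controller dynamics can remove.

We find one for fixed, linear, spatially invariant controllers, and it concerns stability. Let each coupling gain of the plant deviate from its nominal value by at most $\delta$, where the two ends of a link may deviate differently. For $d\ge2$, no such controller with finite order, finite range, integral action and load sharing tolerates any $\delta>0$ at all network sizes (Theorem 1). For Laplacian-based controllers without unstable open-loop poles, such as DAPI control, instability is also the typical outcome of independent random errors (Theorem 2). In one dimension, robustness to the errors forces the variance scalings of [1] on all velocity-feedback controllers without unstable open-loop poles (Theorem 3). In a sufficiently damped network, robustness is recovered by giving up any one of locality, integral action and load sharing (Proposition 4).

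The closest earlier results are the scale fragilities of [7]. There, consensus of order three or higher, and second-order consensus on certain directed graphs, lose stability as the network grows. Those fragilities stem from a lack of absolute feedback, and [7] notes that the corresponding questions for distributed integral control are largely unexplored. Some one-state dynamic controllers were shown in [3] to be unstable on large nominal lattices. Here, in contrast, absolute velocity feedback is available, the nominal loop is stable for all large sizes, and the controller order is arbitrary. Our errors are constant in time, unlike the stochastic parameter fluctuations studied in [8].

The result on random errors needs more than the observation that every finite error pattern eventually occurs. That observation locates the spectrum of the infinite system [9], but eigenvalues of finite non-normal random matrices need not approach this spectrum [9, 10]. We close this gap with a general result (Proposition 7): a single localized destabilizing pattern makes most large finite networks unstable.

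Section 2 sets up the problem and Section 3 states the results. Section 4 develops the scaling analysis. Sections 5 and 6 apply it to worst-case and random errors, and Section 7 discusses the scope of the findings.

## 2. Problem setup

### 2.1. Definitions

The network is the torus $\mathbb Z_L^d$ with $N=L^d$ nodes. We write $j\sim k$ for nearest neighbors and $e_1,\dots,e_d$ for the unit vectors. A convolution operator $A$ with kernel $(a_k)$ has the symbol $\hat A(\theta)=\sum_k a_ke^{-i\theta\cdot k}$. The lattice Laplacian and its symbol are
$$(\Lambda x)_k=\sum_{j\sim k}(x_k-x_j),\qquad \lambda(\theta)=2\sum_{l=1}^d(1-\cos\theta_l).$$

### 2.2. System dynamics

Each node has a scalar position $x_k$ and velocity $v_k$, which obey
$$\dot x_k=v_k,\qquad \dot v_k=\sum_{j\sim k}(1+\xi_{kj})(x_j-x_k)-gv_k+u_k+w_k. \tag{1}$$
Here $g>0$ is a damping coefficient, $u$ is the control input and $w$ is a load. The real constants $\xi_{kj}$ are *gain errors*. They need not satisfy $\xi_{kj}=\xi_{jk}$, since, for example, two vehicles measure their mutual distance with different sensors. We define
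$$(\Xi x)_k=\sum_{j\sim k}\xi_{kj}(x_j-x_k)$$
and call the network with $\xi=0$ *nominal*.

### 2.3. Distributed integral control

Consider the controller
$$\dot z=Az+Bx+Cv^m,\qquad u=Dz+B'x+C'v^m, \tag{2}$$
where the local state $z_k$ has any finite dimension. The measured velocity is $v^m=v+\varepsilon\eta$, where $\eta$ is unit white noise that is independent across nodes. The state matrix of the closed loop (1)–(2) is denoted by $\mathcal A_L(\xi)$, and its counterpart on $\ell^2(\mathbb Z^d)$ by $\mathcal A(\xi)$. The loop is *unstable* if it has an eigenvalue with positive real part.

**Assumption 1 (Locality).** The operators in (2) are convolutions with real, finitely supported kernels that do not depend on $L$.

**Assumption 2 (Nominal operation).** For $\xi=0$, $\varepsilon=0$ and all large $L$, the following hold.

- *Stability:* every nonzero spatial Fourier mode of the closed loop is asymptotically stable.
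- *Integral action:* from the zero initial state, $v(t)\to0$ for every constant load $w$.
- *Load sharing:* in the same situation, $u_k(t)\to-\frac1N\sum_jw_j$ for all $k$.

The kernels need not be symmetric. Some results use the following further properties.

**Definition 1.** The controller (2) has *no unstable poles* if no $\hat A(\theta)$ has an eigenvalue with positive real part. It is *Laplacian-based* if its six operators are polynomials in $\Lambda$ with constant matrix coefficients.

**Example 1 (DAPI control).** Let $u=z$ and $\dot z=-\bar a\Lambda z-c_ov^m$ with $\bar a,c_o>0$. The Fourier modes have the characteristic polynomial
$$s^3+(g+\bar a\lambda)s^2+(c_o+\lambda+\bar ag\lambda)s+\bar a\lambda^2.$$
It is Hurwitz for $\lambda>0$ and equals $s(s^2+gs+c_o)$ for $\lambda=0$. For all gains, this controller satisfies Assumptions 1–2 and has both properties in Definition 1.

As in [1], the *per-site variance* $V_N$ is the stationary variance of an output under white noise, averaged over the nodes. The *global error* is $x_k-\frac1N\sum_jx_j$, and the *local error* is $(x_k-x_{k-e_l})_{l=1}^d$.

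## 3. Robustness of distributed vs. centralized integral control

### 3.1. Limitations due to gain errors

The first result covers every controller that satisfies the assumptions.

**Theorem 1 (Worst-case errors).** *Let $d\ge2$ and let Assumptions 1–2 hold. For every $\delta>0$ there are $s$ with $\operatorname{Re}s>0$ and $L_0$ such that, for each $L\ge L_0$, $s$ is an eigenvalue of $\mathcal A_L(\xi)$ for some $\xi$ with $\|\xi\|_\infty<\delta$.*

The second result concerns errors that nobody has designed.

**Assumption 3 (Random errors).** The $\xi_{kj}$, one for each ordered pair of neighbors, are independent and identically distributed. Their density is bounded, positive on $[-\delta,\delta]$ and zero elsewhere.

**Theorem 2 (Random errors).** *Let $d\ge2$ and let Assumptions 1–3 hold, with any $\delta>0$. There is $\gamma>0$ such that, as $L\to\infty$:*

*(i) For every fixed $T>0$, $\ \mathbb P\big(\|e^{T\mathcal A_L(\xi)}\|_2\ge e^{\gamma T}\big)\to1$.*

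*(ii) If the controller is Laplacian-based and has no unstable poles, then*
$$\mathbb P\big(\mathcal A_L(\xi)\text{ has an eigenvalue with real part}>\gamma\big)\to1.$$

Part (ii) applies to DAPI control with any fixed tuning. This includes the dimensions $d\ge5$, in which its nominal variance is bounded [1].

On the ring, robustness has a price in noise performance.

**Theorem 3 (One dimension).** *Let $d=1$ and let Assumptions 1–2 hold. Suppose that the controller has no unstable poles and that $B=0$, $B'=0$. Suppose also that, for some $\delta>0$ and all large $N$, no $\xi$ with $\|\xi\|_\infty<\delta$ makes the loop unstable. Then there is $c>0$ such that, for large $N$, the nominal network satisfies*
$$V_N\ge c\,\varepsilon^2N^3\quad\text{(global error)},\qquad V_N\ge c\,\varepsilon^2N\quad\text{(local error)}.$$

These are the orders found for DAPI control in [1], now as lower bounds for controllers of any order.

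### 3.2. Robust alternatives

The instability is not inherent in the plant. Table 1 lists three controllers, each of which gives up one requirement.

**Table 1.** Tolerance of gain errors, uniformly in network size, for $d\ge2$ and sufficient damping.

| Controller | Local | Integral action | Equal steady-state effort | Tolerated $\delta$ |
|---|---|---|---|---|
| (a) Static: $u=0$ | yes | no | yes | any $\delta<1$ |
| (b) Centralized: $u_k=z$, $\dot z=-\frac{c_o}{N}\sum_kv_k^m$ | no | yes | yes | any $\delta<1$ |
| (c) $u=z$, $\dot z=-\Lambda(z+c_ox)-c_ov^m$ | yes | yes | no | any $\delta<1$ |
| Any controller under Assumptions 1–2 | yes | yes | yes | none |

**Proposition 4.** *Let $\|\xi\|_\infty\le\delta<1$, $c_o>0$ and $g^2\ge4d(1+\delta)+2c_o$. With each of the controllers (a)–(c), and for every network size, all closed-loop eigenvalues have negative real part, except for one simple zero.*

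*Proof.* Put $\kappa=2d(1+\delta)$. The matrix $\Lambda-\Xi$ is the Laplacian of a strongly connected graph. Its zero eigenvalue is simple, and by Gershgorin's theorem all its eigenvalues $\ell$ satisfy $|\ell-\kappa|\le\kappa$. For $c\in\{0,c_o\}$, a root of $s^2+gs+c+\ell$ therefore satisfies $|s^2+gs+c+\kappa|\le\kappa$.

At $s=i\omega$, the square of the left-hand side is
$$(c+\kappa)^2+(g^2-2c-2\kappa)\omega^2+\omega^4.$$
By the minimum modulus principle, there is no root with $\operatorname{Re}s\ge0$ unless $s=c=\ell=0$. This proves the claim for (a).

For (b), the states with uniform $x$ and $v$ form an invariant subspace with characteristic polynomial $s(s^2+gs+c_o)$. The quotient dynamics are those of (a). For (c) without noise, $\zeta=z+c_ox$ obeys $\dot\zeta=-\Lambda\zeta$ and $u=\zeta-c_ox$. The remaining eigenvalues are thus the roots for $c=c_o$. ∎

## 4. The dynamic stiffness and its asymptotic scalings

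### 4.1. Diagonalization using Fourier transforms

Let $\chi(s,\theta)$ be the characteristic polynomial of the nominal closed loop at spatial frequency $\theta$, and let $\chi_c(s,\theta)=\det(sI-\hat A(\theta))$. Eliminating $v$ and $z$ gives the *dynamic stiffness*
$$\Phi(s,\theta):=\frac{\chi(s,\theta)}{\chi_c(s,\theta)}=s^2+gs+\lambda(\theta)+H(s,\theta),$$
where
$$H=-\hat D(sI-\hat A)^{-1}(\hat B+s\hat C)-\hat B'-s\hat C'.$$
The nominal transfer function from $w$ to $x$ is $1/\Phi$. Assumption 2 has three consequences.

**(P1)** *$\chi(s,\theta)\ne0$ for $\operatorname{Re}s>0$ and all $\theta\in\mathbb R^d$.* The frequencies of large tori are dense, and the roots of $\chi$ are continuous in $\theta$.

**(P2)** *$\chi(0,\theta)=\lambda(\theta)\chi_c(0,\theta)\not\equiv0$.* In a nonzero mode, a constant load leads to the equilibrium $\hat x=\hat w\,\chi_c(0,\theta)/\chi(0,\theta)$. Load sharing gives $\hat u=0$, and hence $\lambda\hat x=\hat w$. The identity extends to all $\theta$ by density.

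**(P3)** *$\Phi(s,0)$ does not tend to zero as $s\to0$.* For the uniform unit load, $v_k$ has the Laplace transform $1/\Phi(s,0)$. Integral action gives $s/\Phi(s,0)\to0$, and $\Phi(\cdot,0)$ is rational.

For $\operatorname{Re}s>0$, let $R(s)$ be the convolution operator with symbol $\chi_c/\chi$. By (P1), it is analytic in $s$ and has a summable kernel.

**Remark 1.** On the torus, an unstable eigenvalue is a zero of $\det(I-\Xi R(s))$. It is therefore a pole of $(I-\Xi R)^{-1}-I$, which is the transfer matrix from $w$ to $\Xi x$. Since $\Xi x$ depends only on position differences, instability makes both the local and the global variance infinite under white noise loads.

### 4.2. Scaling exponents

We study $\Phi$ when $\theta$ has order $h$ and $s$ has order $h^p$, with $h\downarrow0$ and $p>0$. Since the kernels are real, Taylor expansion gives
$$\chi(s,\theta)=\sum_{a,b}s^a\chi_{ab}(i\theta),$$
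where $\chi_{ab}$ is a real homogeneous polynomial of degree $b$. Define
$$\mu(p)=\min\{ap+b:\chi_{ab}\ne0\},\qquad \chi^p(\sigma,n)=\sum_{ap+b=\mu(p)}\sigma^a\chi_{ab}(in).$$
Then $h^{-\mu(p)}\chi(\sigma h^p,hn)\to\chi^p(\sigma,n)$ locally uniformly.

The function $\mu$ is concave and has finitely many affine pieces, with integer slopes and intercepts. Its left and right slopes at $p$ are the highest and lowest powers of $\sigma$ in $\chi^p$. We call $p$ a *corner* if they differ.

Define $\mu_c$ and $\chi_c^p$ from $\chi_c$ in the same way, and put $\varphi=\mu-\mu_c$. Wherever $\chi_c^p\ne0$,
$$h^{-\varphi(p)}\Phi(\sigma h^p,hn)\to\Phi^p(\sigma,n):=\frac{\chi^p(\sigma,n)}{\chi_c^p(\sigma,n)} \tag{3}$$
locally uniformly.

**Example 2.** For DAPI control, $\mu=\min(p,4)$ and $\mu_c=\min(p,2)$. For $2<p<4$ we have $\varphi=p-2$ and $\Phi^p=c_o\sigma/(\bar a|n|^2)$.

Gain errors can exert forces of order $\delta h$ on a wave with wavenumber $h$. The exponent $\varphi=1$ is therefore critical. The next lemma describes how $\varphi$ crosses this level. Part (b) is a standard Newton polygon argument for stable polynomials; compare [14].

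**Lemma 5.** *Under Assumptions 1–2, the following hold.*

*(a) If $n\in\mathbb R^d$ and $\chi^p(\cdot,n)\not\equiv0$, then $\chi^p(\sigma,n)\ne0$ for $\operatorname{Re}\sigma>0$.*

*(b) All corners of $\mu$ are integers. The same holds for $\mu_c$ if the controller has no unstable poles.*

*(c) The number $p_*=\inf\{p:\varphi(p)>1\}$ is positive and finite. Just to its right, $\varphi(p)=mp+j$ with $m\ge1$, and one of two cases occurs:*

- *Case A: $j<0$.*
- *Case B: $p_*=m=1$, $j=0$, and the left slope of $\varphi$ at $1$ is at least $2$.*

*A controller with no unstable poles is in Case A.*

*Proof.* (a) This follows from (P1) and Hurwitz's theorem.

(b) At a corner $p$, the polynomial $\chi^p(\cdot,n)$ has at least two terms for some real $n$, and hence a root $\sigma\ne0$. For every integer $r$,
$$\chi^p\big(e^{i\pi rp}\sigma,(-1)^rn\big)=e^{i\pi r\mu(p)}\chi^p(\sigma,n)=0.$$
If $p$ is not an integer, the group $\{e^{i\pi rp}\}$ has at least three elements. One of these roots then has positive real part, contradicting (a). The same argument applies to $\chi_c$ if the controller has no unstable poles.

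(c) Both $\chi$ and $\chi_c$ are monic in $s$. For small $p$, the minima defining $\mu$ and $\mu_c$ are thus attained at $b=0$, and $\varphi(p)$ equals $p$ times the order of $\Phi(\cdot,0)$ at zero. By (P3), $\varphi\le0$ there. For large $p$, the minima are attained at $a=0$, and (P2) gives $\varphi=2$. Hence $0<p_*<\infty$, $\varphi(p_*)=1$ and $m\ge1$. The integer $j=1-mp_*$ is at most $0$.

Suppose that $j=0$, so that $p_*=1/m$. By (b), $\mu$ is affine on $(0,1]$, so $\varphi$ is convex there. If $m\ge2$, convexity gives $\varphi(p)\ge mp$ on $(0,p_*)$, which is false near $0$. Thus $m=p_*=1$. A left slope of at most $1$ would similarly give $\varphi(p)\ge p$ on $(0,1)$. This proves the dichotomy.

If the controller has no unstable poles, $\varphi$ is linear and nonpositive on $(0,1]$, which excludes Case B. ∎

### 4.3. An undamped, dispersive regime

Every controller under consideration has a regime in which its stiffness is weak enough for gain errors to compete with it. To leading order, the stiffness there is purely imaginary and depends nonlinearly on the wavenumber.

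**Lemma 6.** *For every $\delta>0$ there are $p>0$, $\sigma$ with $\operatorname{Re}\sigma\ge0$, $n\in(1,2)^d$ and an index $l$ such that:*

1. *$\chi_c^p(\sigma,n)\ne0$, and $\Phi^p(\sigma,\cdot)=i\psi$ near $n$ for a real function $\psi$;*
2. *$\partial_l^2\psi(n)\ne0$;*
3. *either $\varphi(p)>1$, or $\varphi(p)=1$ and $|\psi(n)|+|\partial_l\psi(n)|<\delta$.*

*Proof.* In Case A, take $p$ slightly larger than $p_*$ and not a corner of $\mu$ or $\mu_c$. Then $\varphi(p)>1$ and $\Phi^p=\sigma^mi^jK(n)$, where $K\not\equiv0$ is real, rational and homogeneous of degree $j<0$. As $m\ge1$, we can choose $\sigma$ with $\operatorname{Re}\sigma\ge0$ and $\sigma^mi^j=\pm i$. If all $\partial_l^2K$ vanished identically, $K$ would be a polynomial, which is impossible for $j<0$. Some $l$ and a generic $n$ therefore have the required properties.

In Case B, take $p=1$ and $\sigma=i\omega$ with $\omega>0$. Then $\Phi^1(i\omega,n)=i\psi(\omega,n)$, where $\psi$ is real, rational and homogeneous of degree one in $(\omega,n)$. The two slopes of $\varphi$ at $1$ show that, for generic $n$, $\psi$ vanishes at $\omega=0$ and grows at least like $\omega^2$ as $\omega\to\infty$.

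If all $\partial_l^2\psi$ vanished identically, $\psi$ would be a polynomial in $n$. By homogeneity it would then grow at most linearly in $\omega$. So $\partial_l^2\psi\not\equiv0$ for some $l$. Fix a generic $n$. Then $\psi$ is analytic near $(0,n)$ and divisible by $\omega$, and $\partial_l^2\psi(\cdot,n)\not\equiv0$. Every small enough $\omega>0$ has the required properties. ∎

## 5. Destabilizing error patterns

Suppose that $x\ne0$ is a sum of plane waves at whose frequencies $\chi_c(s,\cdot)\ne0$, and that
$$\Phi(s)x=\Xi x, \tag{4}$$
where $\Phi(s)$ acts as a Fourier multiplier. Put $v=sx$, and define $z=(sI-A)^{-1}(B+sC)x$ wave by wave. Then $(x,v,z)$ is an eigenvector of $\mathcal A_L(\xi)$ with eigenvalue $s$.

We prescribe $s$ and $x$ and solve (4) for the errors one node at a time, as in componentwise backward error analysis [12]. The difficulty is that the errors must be real. At extrema of $|x|$, they have almost no influence on the real part of $(\Xi x)_k/x_k$, so $x$ has to be chosen accordingly.

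### 5.1. Proof of Theorem 1

Take $p,\sigma,n,\psi$ from Lemma 6, and write $\varphi=\varphi(p)$. Since $d\ge2$, we may label the coordinates so that $l=2$.

*Step 1: The profile.* For $a\in\mathbb R^2$, let
$$f_a(\tau)=1+\tfrac12\cos\tau+iq_a(\tau),\qquad q_a(\tau)=(a_1+a_2\cos\tau)\sin^2\tau.$$
This function has no zeros. Write $f_a=\sum_{|r|\le3}f_{a,r}e^{ir\tau}$, and similarly for $q_a$. Given complex numbers $M_r$, define
$$W(\tau)=\frac1{f_a(\tau)}\sum_{|r|\le3}M_rf_{a,r}e^{ir\tau}.$$
The values $f_a(0)$ and $f_a(\pi)$ are real and independent of $a$. Hence
$$\operatorname{Re}W(0)=\operatorname{Re}W(\pi)=0 \tag{5}$$
is a system of two real affine equations for $a$.

Consider first $M_r=i\psi_r$, where $\psi_r=\psi(n+r\nu e_2)$ and $\nu>0$ is small. At $\tau=0$ and $\tau=\pi$ we have $q_a=q_a'=0$ and $q_a''=2(a_1\pm a_2)$. Taylor expansion of $\psi_r$ gives, at these two points,
$$f_a\operatorname{Re}W=-\sum_r\psi_rq_{a,r}e^{ir\tau}=\nu^2\,\partial_2^2\psi(n)\,(a_1\pm a_2)+O(\nu^3|a|).$$
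For small $\nu$, the system (5) is thus nonsingular, with the solution $a=0$. Fix such a $\nu$, also so small that $\chi_c^p(\sigma,n+r\nu e_2)\neq0$ for $|r|\le3$.

*Step 2: The eigenvector.* Let $h$ be small and put $s=(\sigma+h)h^p$, so that $\operatorname{Re}s>0$. Let $(n',\nu')$ be any point within distance $h$ of $(n,\nu)$. Set
$$\theta=hn',\qquad\beta=h\nu',\qquad M_r=h^{-\varphi}\Phi(s,\theta+r\beta e_2).$$
All limits as $h\to0$ below are uniform in $(n',\nu')$. By (3), $M_r\to i\psi_r$, so (5) has a solution $a\to0$. The vector $x_k=e^{i\theta\cdot k}f_a(\beta k_2)$ satisfies
$$(\Phi(s)x)_k=h^{\varphi}\,W(\beta k_2)\,x_k. \tag{6}$$

*Step 3: The errors.* Let $\rho=f_a'/f_a$. Since $|f_a|^2$ is a polynomial in $\cos\tau$, the function $\operatorname{Re}\rho/\sin\tau$ is smooth. It converges uniformly to $-1/(2f_0)$. Moreover, $W$ converges in $C^1$ to
$$\frac{i}{f_0}\Big(\psi_0+\tfrac14\psi_1e^{i\tau}+\tfrac14\psi_{-1}e^{-i\tau}\Big).$$
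By (5), the function
$$b_2=\frac{\operatorname{Re}W}{2\nu'\operatorname{Re}\rho}$$
therefore extends continuously to all $\tau$. It converges uniformly to $(\psi_1-\psi_{-1})/(4\nu)$.

At $\tau=\beta k_2$, Taylor's theorem gives
$$U:=\frac{x_{k+e_2}-x_{k-e_2}}{x_k}=2h(in_2'+\nu'\rho)+O(h^3).$$
Define real numbers $b_0,b_1$ at each node by
$$hW-b_2U=2b_0(\cos\theta_1-1)+2ib_1\sin\theta_1. \tag{7}$$
The left-hand side has real part $O(h^3)$, so $b_0=O(h)$. Now set
$$\xi_{k,k\pm e_1}=h^{\varphi-1}(b_0\pm b_1),\qquad \xi_{k,k\pm e_2}=\pm h^{\varphi-1}b_2,$$
and let all other errors be zero. Then (6) and (7) give (4).

*Step 4: Size and periodicity.* The numbers $b_1,b_2$ stay bounded as $h\to0$. If $\varphi>1$, it follows that $\|\xi\|_\infty\to0$.

If $\varphi=1$, let first $h\to0$ and then $\nu\to0$. Uniformly over the nodes,
$$b_2\to\tfrac12\partial_2\psi(n),\qquad b_1\to\frac{\psi(n)-n_2\,\partial_2\psi(n)}{2n_1}.$$
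By Lemma 6, both limits have modulus less than $\delta$.

In either case we can fix $\nu$ and $h$, and with them $s$, such that $\|\xi\|_\infty<\delta$ for all admissible $(n',\nu')$. For every large $L$, some admissible $(n',\nu')$ makes $\beta$ and all $\theta_l$ multiples of $2\pi/L$. Then $x$ and $\xi$ are defined on $\mathbb Z_L^d$. ∎

### 5.2. Proof of Theorem 3

Let $h=2\pi/N$. By Lemma 5 we are in Case A. For $p$ slightly above $p_*$, we have $\Phi^p(\sigma,1)=c_1\sigma^mi^j$ with a real $c_1\ne0$.

Suppose that $m\ge2$ or that $j$ is odd. Then $\operatorname{Re}\Phi^p(\sigma,1)$ changes sign along a segment in $\operatorname{Re}\sigma>0$. By (3), for large $N$ there is $s$ with $\operatorname{Re}s>0$ such that $\Phi(s,h)$ is purely imaginary and of order $h^{\varphi(p)}=o(h)$. The errors
$$\xi_{k,k\pm1}=\pm\frac{\operatorname{Im}\Phi(s,h)}{2\sin h}$$
tend to zero and solve (4) for $x_k=e^{ihk}$. This contradicts the hypothesis.

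Hence $m=1$ and $j\le-2$, so $p_*=1-j$ is an integer and at least $3$. Now take $p=p_*+1\ge4$. By Lemma 5(b), $\varphi$ is affine on $[p_*,p]$. Thus $\varphi(p)=2$ and the left slope at $p$ is $1$, so $|\Phi^p(\sigma,1)|\to\infty$ as $|\sigma|\to\infty$.

At $\theta=h$ and $s=i\omega h^p$, we have $s^2+gs+\lambda=h^2(1+o(1))$, and therefore
$$H/\Phi\to1-1/\Phi^p(i\omega,1).$$
For a large fixed $\omega_0$ and all large $N$, this gives $|H/\Phi|\ge\frac12$ for $\omega\in[\omega_0,2\omega_0]$.

Since $B$ and $B'$ vanish, the transfer function from $\eta$ to $x$ is $-\varepsilon H/(s\Phi)$. The variance of the mode $\theta=h$ is thus at least
$$\frac1{2\pi}\int_{\omega_0h^p}^{2\omega_0h^p}\frac{\varepsilon^2}{4\omega^2}\,d\omega=\frac{\varepsilon^2}{16\pi\omega_0h^p}\ge c\,\varepsilon^2N^4.$$
This mode enters $V_N$ with weight $1/N$ for the global error and $\lambda(h)/N$ for the local error. Both bounds follow. ∎

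## 6. Random gain errors

### 6.1. Proof of Theorem 2(i)

This part uses the usual pseudo-ergodic argument [9]. Take $s$ and a pattern $\xi^\circ$ from Theorem 1, extend the pattern periodically to $\mathbb Z^d$, and let $0<\gamma<\operatorname{Re}s$. Truncating the periodic eigenvector to large boxes shows that $s$ lies in the spectrum of $\mathcal A(\xi^\circ)$. Hence there are finitely supported unit vectors $\phi_1,\phi_2$ with
$$|\langle\phi_1,e^{T\mathcal A(\xi^\circ)}\phi_2\rangle|>e^{\gamma T}.$$
The exponential series converges uniformly in $\xi$ and $L$, and each of its terms in this inner product is a polynomial in finitely many errors. The inequality therefore persists, after translation, on any large torus whose errors are close enough to $\xi^\circ$ on a translate of a certain fixed box. On disjoint boxes, these events are independent and have the same positive probability. The number of disjoint boxes tends to infinity. ∎

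### 6.2. From one localized pattern to typical networks

Eigenvalues need a different argument, since the surrounding network acts as a feedback on the box and could stabilize it. We exclude this by combining a fractional moment bound, in the manner of Aizenman and Molchanov [11], with normal families.

**Definition 2.** A *localized instability* at $s_0$, where $\operatorname{Re}s_0>0$, is a finitely supported pattern $\xi^\circ$ on $\mathbb Z^d$ with $\|\xi^\circ\|_\infty\le\delta$, such that $y=\Xi^\circ R(s_0)y$ for some finitely supported $y\ne0$.

**Proposition 7.** *Let Assumptions 1–3 hold. Suppose that there is a localized instability at $s_0$, and let $0<\gamma<\operatorname{Re}s_0$. Then, with probability tending to one, $\mathcal A_L(\xi)$ has an eigenvalue in $\Pi=\{\operatorname{Re}s>\gamma\}$.*

*Proof.* Let $\Omega$ be the set of patterns on $\mathbb Z^d$ with $\|\xi\|_\infty\le\delta$, with the product topology and product measure. Realize all tori on $\Omega$ by using the errors $\xi_{kj}$ with $k$ in a centered box of side $L$. Let $M$ bound the norms of all $\mathcal A_L(\xi)$ and $\mathcal A(\xi)$.

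For a directed edge $\alpha=(k,j)$, increasing $\xi_\alpha$ by $\tau$ adds $\tau b_\alpha c_\alpha^T$ to the state matrix. Here $b_\alpha$ is the unit vector of $v_k$, and $c_\alpha^T$ reads off $x_j-x_k$. For $|s|>M$, define
$$G_\alpha(s,\xi)=c_\alpha^T(sI-\mathcal A(\xi))^{-1}b_\alpha.$$
Let $G_\alpha^L$ be the corresponding rational function for the torus. The Neumann series shows that, for $|s|>M$, $G_\alpha$ is continuous in $\xi$ and $G^L_\alpha\to G_\alpha$. The formula for rank-one perturbations gives
$$\big(1-\tau G_\alpha(s,\xi)\big)\big(1+\tau G_\alpha(s,\xi+\tau1_\alpha)\big)=1. \tag{8}$$

Let $\Omega_0$ be the set of $\xi$ for which every $G_\alpha(\cdot,\xi)$ continues analytically to $\Pi$. It is shift-invariant. It is also measurable, since after a Möbius map it is defined by conditions on radii of convergence.

Let $S_L$ be the event that $\mathcal A_L(\xi)$ has no eigenvalue in $\Pi$. Assume, for a contradiction, that $\mathbb P(S_L)\ge\pi_0>0$ along a subsequence.

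*Step 1: $\mathbb P(\Omega_0)=1$.* Fix $s$ and all errors except $\xi_\alpha$. The determinant of $sI-\mathcal A_L$ is affine in $\xi_\alpha$, and $-G_\alpha^L$ is its logarithmic derivative. Wherever it is defined, $G_\alpha^L$ is therefore either zero or equal to $1/(\zeta-\xi_\alpha)$, with $\zeta\in\mathbb C$ independent of $\xi_\alpha$. As the density is bounded,
$$\mathbb E\big[1_{S_L}|G_\alpha^L(s)|^{1/2}\big]\le C_0$$
uniformly in $s$, $\alpha$ and $L$. The random variables
$$J_L=1_{S_L}\sum_{\alpha=(k,j)}2^{-|k|}\int_\Pi|G^L_\alpha(s)|^{1/2}e^{-|s|}\,d^2s$$
thus have bounded expectations. For a large constant $C_1$, the event $S_L\cap\{J_L\le C_1\}$ has probability at least $\pi_0/2$ along the subsequence. With probability at least $\pi_0/2$, it occurs for infinitely many $L$.

Along these $L$, each $G_\alpha^L$ is analytic on $\Pi$. Since $|G_\alpha^L|^{1/2}$ is subharmonic, the bound on $J_L$ makes the sequence locally bounded for each $\alpha$. By Vitali's theorem, it converges to a continuation of $G_\alpha$. So $\mathbb P(\Omega_0)>0$, and ergodicity of the product measure gives $\mathbb P(\Omega_0)=1$.

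*Step 2: $\Omega_0=\Omega$.* The density is positive on $[-\delta,\delta]$. By Fubini's theorem, almost every $\xi\in\Omega_0$ therefore satisfies $\xi+\tau1_\alpha\in\Omega_0$ for all $\alpha$ and almost every $\tau$ with $|\xi_\alpha+\tau|<\delta$. For these $\tau\ne0$, the identity (8) holds throughout $\Pi$, so $G_\alpha(\cdot,\xi)$ omits the value $1/\tau$.

The range of $G_\alpha(\cdot,\xi)$ is open or equal to $\{0\}$. Hence the value $1/\tau$ is omitted for every $\tau\ne0$ with $|\xi_\alpha+\tau|<\delta$. In particular, the function omits one of the rays $(1/\delta,\infty)$ and $(-\infty,-1/\delta)$. By Montel's theorem, such functions form a normal family.

The patterns just considered have full measure and are thus dense in $\Omega$. Approximate any $\xi\in\Omega$ by them. A subsequence of the continuations converges locally uniformly on $\Pi$, and the limit equals $G_\alpha(s,\xi)$ for $|s|>M$. It is therefore finite and analytic, and $\xi\in\Omega_0$.

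*Step 3: The contradiction.* For finitely supported $\xi$, the operator $\Xi$ has finite rank, and $\mathcal D(s,\xi)=\det(I-\Xi R(s))$ is analytic on $\Pi$. This is the perturbation determinant of $\mathcal A(\xi)$ relative to $\mathcal A(0)$. For large $s$, the matrix determinant lemma gives
$$\mathcal D(s,\xi+\tau1_\alpha)=\mathcal D(s,\xi)\big(1-\tau G_\alpha(s,\xi)\big).$$
Remove the nonzero entries of $\xi^\circ$ one at a time. This expresses $1=\mathcal D(s,0)$ as $\mathcal D(s,\xi^\circ)$ times finitely many factors, all of which are analytic on $\Pi$ by Step 2. So $\mathcal D(\cdot,\xi^\circ)$ has no zero in $\Pi$. But $\mathcal D(s_0,\xi^\circ)=0$ by Definition 2. ∎

### 6.3. Proof of Theorem 2(ii)

By Proposition 7, it suffices to construct a localized instability. We first find one in a continuum limit.

*The limit problem.* For a Laplacian-based controller, $\chi=P(s,\lambda(\theta))$ and $\chi_c=Q(s,\lambda(\theta))$ with real polynomials $P,Q$. In particular, the intercepts of $\varphi$ are even. By Lemma 5 we are in Case A.

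Let $p$ be the first point beyond $p_*$ at which the slope of $\varphi$ decreases. It exists because $\varphi$ is eventually constant. It is a corner of $\mu$, and hence an integer. On $[p_*,p]$, the function $\varphi$ is convex and increasing, so the integer $\varphi(p)$ is at least $2$. By convexity, its piece just left of $p$ has a slope $m\ge1$ and a negative intercept, which we write as $-2q$.

For $\sigma\ne0$, the polynomials
$$P_h(\ell)=h^{-\mu(p)}P(\sigma h^p,h^2\ell),\qquad Q_h(\ell)=h^{-\mu_c(p)}Q(\sigma h^p,h^2\ell)$$
converge coefficientwise to polynomials $P_0,Q_0$, where $P_0(|n|^2)=\chi^p(\sigma,n)$. The lowest powers of $\ell$ carry the highest powers of $\sigma$. Thus, with a real $c_1\ne0$,
$$P_0(\ell)/Q_0(\ell)=c_1\sigma^m\ell^{-q}\big(1+O(\ell)\big)\quad\text{as }\ell\to0. \tag{9}$$

The number of nonzero roots of $P_0$, counted with multiplicity, is $p/2$ times the drop in the slope of $\mu$ at $p$. The same holds for $Q_0$ and $\mu_c$. Hence $P_0$ has more nonzero roots than $Q_0$. Choose a root $\ell_1\ne0$ whose multiplicity in $P_0$ exceeds its multiplicity $m_1\ge0$ in $Q_0$, and put
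$$\tilde P=\frac{P_0}{(\ell-\ell_1)^{m_1}},\qquad\tilde Q=\frac{Q_0}{(\ell-\ell_1)^{m_1}}.$$
Then $\tilde P(\ell_1)=0\ne\tilde Q(\ell_1)$.

We let $\sigma$ vary near $\sigma_0=e^{i\pi/(2m)}$. All nonzero roots scale as $\sigma^{2/p}$, so $\ell_1,\tilde P,\tilde Q$ can be chosen continuously in $\sigma$. If $\operatorname{Re}\sigma>0$, Lemma 5(a) gives $\ell_1\notin[0,\infty)$.

**Lemma 8.** *Let $d\ge2$. There are $\sigma$ with $\operatorname{Re}\sigma>0$ and a Schwartz function $\Psi:\mathbb R^d\to\mathbb C$ such that $Z=(-\Delta-\ell_1)\Psi$ has compact support, and such that $X=\tilde Q(-\Delta)\Psi$ and $Y=\tilde P(-\Delta)\Psi$ satisfy, at every point:*

*(a) $Y$ is a real linear combination of $\partial_1X,\dots,\partial_dX$.*

*(b) The numbers $\partial_lX$ and $\partial_l^2X$, $1\le l\le d$, span $\mathbb C$ over $\mathbb R$.*

*Proof.* See the Appendix. ∎

*Return to the lattice.* Put $s_0=\sigma h^p$. For small $h$, let $N_h$ be a monic factor of $P_h$ of degree $m_1+1$ whose roots tend to $\ell_1$. It is bounded away from zero on $[0,\infty)$. With $\zeta_k=Z(hk)$, define
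$$y=h^{\varphi(p)}\frac{P_h}{N_h}(\Lambda/h^2)\,\zeta,\qquad x=\frac{Q_h}{N_h}(\Lambda/h^2)\,\zeta.$$
Then $x=R(s_0)y$. Let $\mathcal B$ be a closed ball whose interior contains the support of $Z$. Since $P_h/N_h$ is a polynomial, $y_k=0$ for $hk\notin\mathcal B$ when $h$ is small.

Fourier inversion gives
$$x_k=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{Q_h}{N_h}\big(h^{-2}\lambda(hn)\big)\,\hat Z(n)\,e^{ihk\cdot n}\,dn,$$
and likewise for $y$. Here $0\le h^{-2}\lambda(hn)\le|n|^2$, and $\hat Z$ decays rapidly. By dominated convergence, uniformly in $k$,
$$\begin{aligned}x_k&=X(hk)+o(1),\\ x_{k+e_l}-x_{k-e_l}&=2h\,\big(\partial_lX(hk)+o(1)\big),\\ x_{k+e_l}+x_{k-e_l}-2x_k&=h^2\big(\partial_l^2X(hk)+o(1)\big),\\ y_k&=h^2\big(Y_*(hk)+o(1)\big),\end{aligned}$$
where $Y_*=Y$ if $\varphi(p)=2$ and $Y_*=0$ otherwise. In particular $x\ne0$, so $y\ne0$.

At each point of $\mathcal B$, consider the real-linear map
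$$(b,b')\in\mathbb R^{2d}\mapsto\sum_l\big(2b_l\,\partial_lX+b_l'\,\partial_l^2X\big).$$
By Lemma 8, it is onto $\mathbb C$ and takes the value $Y_*$ at some $(b,0)$. Every nearby map therefore takes every nearby value at a point within $\delta/2$ of $(b,0)$. By compactness of $\mathcal B$, for small $h$ and every $k$ with $hk\in\mathcal B$, there are real $b_l,b_l'$ with
$$y_k=\sum_l\Big[hb_l(x_{k+e_l}-x_{k-e_l})+b_l'(x_{k+e_l}+x_{k-e_l}-2x_k)\Big].$$
Here $|b_l'|\le\delta/2$, and $b_l$ is bounded independently of $h$ and $k$.

Set $\xi^\circ_{k,k\pm e_l}=b_l'\pm hb_l$ at these nodes and $\xi^\circ=0$ elsewhere. For small $h$, we have $\|\xi^\circ\|_\infty\le\delta$ and $y=\Xi^\circ x=\Xi^\circ R(s_0)y$. This is a localized instability, and Proposition 7 completes the proof. ∎

## 7. Discussion

### 7.1. Networks of finite size

The results are asymptotic. Proposition 7 gives no estimate of the size at which random errors are likely to cause instability, and this size may be very large when $\delta$ is small. The theorems therefore do not show that any particular installation is unstable. They show that, for $d\ge2$, a controller under Assumptions 1–2 cannot be certified against a fixed gain tolerance independently of the network size. No such restriction applies to centralized integral control in a sufficiently damped network.

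### 7.2. Alternative controllers

Adding states or widening the feedback window by a fixed amount does not avoid Theorem 1. Table 1 shows what does, and the leaky integrators of [13] are a practical example of relaxing exact integral action.

The theorems do not cover nonlinear, time-varying, spatially varying or size-dependent controllers. Nor do they cover controllers that measure the actual link forces, and thereby $\Xi x$. Theorem 2(ii) is proved only for Laplacian-based controllers without unstable poles. By Proposition 7, it would extend to any other controller for which a localized instability can be found.

### 7.3. Network heterogeneity

The destabilizing patterns are non-reciprocal, and no claim is made for errors constrained by $\xi_{kj}=\xi_{jk}$. Periodic boundary conditions, on the other hand, play no role in Theorem 2(ii). The proof of Proposition 7 only uses that the errors enter as in (1), that the state matrices are uniformly bounded, and that they agree with the infinite lattice away from the boundary. The conclusion thus also holds on finite grids with such boundary conditions. Which irregular graph families share the instability remains open.

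## Appendix

### Proof of Lemma 8

Write points of $\mathbb R^d$ as $(r_1,\dots,r_d)$, with Euclidean norm $r$. We look for $\Psi=(r_1+ir_2)\,u(r)/r$. On such functions, $\Delta$ acts on the radial factor $u$ as
$$\mathcal L=\partial_r^2+\frac{d-1}{r}\partial_r-\frac{d-1}{r^2}.$$
Thus $X$ and $Y$ have the same form, with radial factors $f=\tilde Q(-\mathcal L)u$ and $f_1=\tilde P(-\mathcal L)u$.

Call $f$ *unimodal* on an interval if it has no zeros and $(\log|f|)'$ has exactly one zero $r_*$, which is interior and satisfies $(\log|f|)''(r_*)<0$. On a compact interval, this is an open condition in $C^2$, and $r_*$ depends continuously on $f$. We will make $f$ unimodal on $(0,\infty)$ with
$$\operatorname{Re}\,(f_1/f)(r_*)=0. \tag{10}$$
In Steps 1–3, $\mathcal L$ is replaced by $\partial_r^2$ and $r$ ranges over intervals of $\mathbb R$.

*Step 1: A model problem.* Let $b$ be the order of $\tilde P$ at $0$. In view of (9), consider first
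$$f=(-\partial_r^2)^{b+q}u,\qquad f_1=i(-\partial_r^2)^bu.$$
Choose smooth real functions $\vartheta,\vartheta_0$ that equal $\tau$ near $\tau=0$. Require that $\vartheta(\tau)$ has the sign of $\tau$, and that $\vartheta=\operatorname{sign}\tau$ and $\vartheta_0=0$ for $|\tau|\ge1$. For $a\in[-1,1]$ and small $\beta>0$, define $u$ on $|\beta r|\le2$ by
$$u'/u=\kappa(\beta r),\qquad \kappa(\tau)=i-\vartheta(\tau)-ia\vartheta_0(\tau).$$
Note that $\kappa$ has no zeros. For any polynomial $T$, induction on the degree gives
$$T(\partial_r)u=\Big(T(\kappa)+\tfrac\beta2T''(\kappa)\kappa'+O(\beta^2)\Big)u. \tag{11}$$
The remainder is uniform in $a$ and $\tau$, as are its derivatives in $\tau$.

Take $T(\kappa)=(-\kappa^2)^{b+q}$. For small $\beta$, we obtain $f\ne0$ and
$$\tilde\kappa:=f'/f=\kappa+\beta\kappa'\,T'(\kappa)/T(\kappa)+O(\beta^2).$$
So $\operatorname{Re}\tilde\kappa=-\vartheta+O(\beta)$ in $C^1$ as a function of $\tau$. Hence $f$ is unimodal, with $\beta r_*=O(\beta)$.

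Let $W(\kappa)=i(-\kappa^2)^{-q}$. Applying (11) to the polynomials $WT$ and $T$ gives
$$\begin{aligned}\frac{f_1}{f}&=W(\kappa)+\frac{\beta\kappa'}2\Big(W''+2W'\frac{T'}{T}\Big)(\kappa)+O(\beta^2)\\&=W(\tilde\kappa)+\frac{\beta\kappa'}2W''(\tilde\kappa)+O(\beta^2).\end{aligned}$$
At $r_*$, the number $\tilde\kappa=i+O(\beta)$ is purely imaginary, and so is $W(\tilde\kappa)$. Also $\kappa'=-(1+ia)$ there, and $W''(i)=-2iq(2q+1)$. Therefore
$$\operatorname{Re}\,(f_1/f)(r_*)=-a\beta\,q(2q+1)+O(\beta^2).$$
Fix $\beta$ so small that the following property holds:

**(S)** $f$ is unimodal for all $a\in[-1,1]$, and $\operatorname{Re}(f_1/f)(r_*)$ has opposite signs for $a=1$ and $a=-1$.

*Step 2: The actual polynomials.* Replacing $u(r)$ by $u(\nu r)$ amounts to replacing $\tilde Q(\ell),\tilde P(\ell)$ by $\tilde Q(\nu^2\ell),\tilde P(\nu^2\ell)$. Divide the first of these by its lowest coefficient, and the second by the same number times the real constant $c_1\nu^{-2q}$. By (9), the results tend to $\ell^{b+q}$ and $i\ell^b$ as $(\sigma,\nu)\to(\sigma_0,0)$.

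Property (S) is open. We can therefore fix $\sigma$ with $\operatorname{Re}\sigma>0$ and $\nu>0$ so that the dilated profile satisfies (S) for $f=\tilde Q(-\partial_r^2)u$ and $f_1=\tilde P(-\partial_r^2)u$.

*Step 3: The flanks.* Near the left and right ends of the interval, $u'/u$ equals the constants $\nu(i+1)$ and $\nu(i-1)$, independently of $a$. These are not zeros of $\kappa\mapsto\tilde Q(-\kappa^2)$, since $f\neq0$.

Choose a real $\kappa_->0$ with $\tilde Q(-\kappa_-^2)\ne0$. Choose $\kappa_+$ with $\kappa_+^2=-\ell_1$ and $\operatorname{Re}\kappa_+<0$, which is possible as $\ell_1\notin[0,\infty)$. Join $\kappa_-$ to $\nu(i+1)$ by a smooth path in the open right half-plane. Join $\nu(i-1)$ to $\kappa_+$ by one in the open left half-plane. Let both paths avoid the finitely many zeros of $\tilde Q(-\kappa^2)$ and be constant near their ends.

Extend $u$ in both directions by letting $u'/u$ follow these paths slowly. The expansion (11) applies to any slowly varying logarithmic derivative. It shows that $f\ne0$ on the added pieces, and that $\operatorname{Re}(f'/f)$ has the sign of $\operatorname{Re}(u'/u)$ there. So (S) holds on the longer compact interval.

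*Step 4: Curvature.* The equations $\mathcal Lu=\kappa_\mp^2u$ have the modified Bessel solutions
$$u_-=r^{1-d/2}I_{d/2}(\kappa_-r),\qquad u_+=r^{1-d/2}K_{d/2}(-\kappa_+r).$$
The function $u_-/r$ is a power series in $r^2$ with positive coefficients, and $u_+$ decays exponentially. As $r\to\infty$, $u_\mp'/u_\mp\to\kappa_\mp$, and all derivatives of these quotients tend to zero.

Translate the profile from Step 3 to a large radius. Near its two ends, use fixed cutoff functions to interpolate between $u'/u$ and $u_\mp'/u_\mp$. Continue $u$ inward and outward as multiples of $u_-$ and $u_+$.

As the radius grows, these modifications and the lower-order terms of $\mathcal L$ tend to zero on the translated interval, with all derivatives. So (S) persists there for $f=\tilde Q(-\mathcal L)u$ and $f_1=\tilde P(-\mathcal L)u$. Farther in, $f$ is a nonzero multiple of $u_-$, so $(\log|f|)'>0$. Farther out, it is a nonzero multiple of $u_+$, so $(\log|f|)'<0$.

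Thus (S) holds on $(0,\infty)$, and the intermediate value theorem gives an $a$ for which (10) holds. The resulting $\Psi$ is a Schwartz function, and $(-\Delta-\ell_1)\Psi=0$ for large $r$.

*Step 5: Properties (a) and (b).* The function $F=f/r$ is smooth on $\mathbb R^d$ and has no zeros. Where $r_1=r_2=0$, we have $\partial_1X=F$ and $\partial_2X=iF$, and both properties hold.

Elsewhere $X\ne0$. Rotation in the $(r_1,r_2)$-plane gives the directional derivative $iX$, and the radial derivative is $(f'/f)X$. For $r\ne r_*$, these two span $\mathbb C$, and again both properties hold.

For $r=r_*$, (10) says that $Y$ is a real multiple of $iX$, which gives (a). Finally, at $r_*$,
$$\operatorname{Re}\frac{\Delta X}{X}=(\log|f|)''-\Big(\operatorname{Im}\frac{f'}f\Big)^2-\frac{d-1}{r_*^2}<0.$$
So $iX$ and $\Delta X$ span $\mathbb C$, which gives (b). ∎
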